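# Doubly Exponential Tracking and Instability under High Damping in Projector-based Control of Lagrangian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projector-based control leaves uncompensated those components of gravity and friction that oppose the tracking error. This article asks when it tracks a periodic reference passing through the plant's equilibrium, given an exact model and unregularized projectors. We first treat one joint with a restoring potential and viscous friction, following a nondegenerate reference that turns once between crossings. One period then maps a small error amplitude $r$ to one of order $r^\rho$, where $\rho=2^a/3^b$ is computed from the reference and a linear equation. Small errors decay doubly exponentially if $\rho>1$, and zero error is unstable if $\rho<1$. For constant inertia and sinusoidal references we obtain an explicit critical frequency, which vanishes for critically damped and overdamped gains. For any number of joints, under sign conditions along one principal axis of inertia, every sufficiently large scalar derivative gain makes zero error unstable, provided that no ratio of principal inertias is a pentagonal number.

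## I. Introduction

The PD+ controller [2] cancels the potential forces of a robot even when they point towards the reference. Evangelisti, Della Santina and Hirche [1] proposed to keep the helpful components. Their law projects gravity onto the position error and friction onto the velocity error, and retains each projection when it opposes that error. The model is learned by a Lagrangian-Gaussian Process (L-GP). Their Theorem 1 gives exponential convergence to a ball proportional to the model error, within a region defined by a state-dependent inequality. This leaves open what happens near zero error once learning has succeeded.

The retained forces do not shrink with the error, so the closest theory concerns relays. A position relay combined with a weaker velocity relay is the twisting algorithm [3]. Alvarez, Orlov and Acho [4] and Ruderman and Fridman [5] prove its stability for mechanical systems with Coulomb friction. Those relays are two-sided, with gains bounded away from zero. The relays in [1] are one-sided, and their gains change sign along the reference.

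Return maps with fractional powers are known from grazing impacts [6]. Destabilization by damping is known from linear systems with nonconservative forces [7]. To our knowledge, none of this work determines the stability of the law in [1].

### A. Contribution

All results assume an exact model, unregularized projectors and a periodic reference through the equilibrium.

For one joint, Theorem 1 decides local stability and gives the exact order of the return map, under the sign and nondegeneracy conditions of Assumptions 3 and 4. If inertia and gravity satisfy global bounds, instability comes with a nonzero periodic error.

For several joints, Theorem 2 proves instability for all large scalar derivative gains, under Assumption 5 and a nonresonance condition. Its topological step adapts the covering relations of Zgliczyński and Gidea [8].

Section II formulates the problem and Section III recalls the controller. Section IV contains the results, Section V gives examples, and Section VI concludes.

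### B. Notation

We write $a_+=\max(a,0)$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that do not depend on the solution and may change between lines. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Differential relations hold almost everywhere.

## II. Problem Formulation

### A. Dynamical System

Consider the fully actuated system

$$M(q)\ddot q+\mathsf C(q,\dot q)\dot q+g(q)+d(\dot q)=\tau,\qquad q\in\mathbb R^N. \tag{1}$$

**Assumption 1.** The inertia $M\succ0$ is $C^2$, and $\mathsf C$ is its Christoffel Coriolis matrix, so that $\dot M-2\mathsf C$ is skew-symmetric. The forces $g=\nabla V$ and $d$ are $C^1$, with $V\ge V(0)=0$, $d(0)=0$ and $v^\top d(v)\ge0$.

**Assumption 2.** The reference $q_d$ is $C^2$ and $T$-periodic. It vanishes exactly at times $\dots<t_0<t_1<\dots$, and $\dot q_d(t_i)\ne0$.

We call $[t_i,t_{i+1}]$ a *half-swing*. The references in both benchmarks of [1] satisfy Assumption 2.

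### B. Problem Statement

Let $e=q-q_d$ and $x=(e,\dot e)$.

**Objective 1.** Determine for which gains and references $x=0$ is Lyapunov stable under the law of [1] with an exact model, and how fast small errors decay or grow.

We call $x=0$ *doubly exponentially stable* if it is stable and all solutions that are sufficiently small at a time $t^\circ$ satisfy $\|x(t)\|\le C\exp(-c\gamma^{t-t^\circ})$ for $t\ge t^\circ$, with some $\gamma>1$.

## III. Projector-based Control of Lagrangian Systems

### A. Background: Control Law

For $y\ne0$ let

$$\Pi(y,a)=\frac{(a^\top y)_+}{\|y\|^2}\,y,\qquad F_g=\Pi(e,g(q)),\qquad F_d=\Pi(\dot e,d(\dot q)). \tag{2}$$

With an exact model and zero L-GP covariance, the law [1, (12)–(15)] is

$$\tau=M\ddot q_d+\mathsf C\dot q_d+g(q)-F_g+d(\dot q)-F_d-g(e)-K_Pe-d(\dot e)-K_D\dot e, \tag{3}$$

with constant $K_P,K_D\succ0$. The closed loop is

$$M(q)\ddot e+\mathsf C(q,\dot q)\dot e+d(\dot e)+K_D\dot e+g(e)+K_Pe=-F_g-F_d. \tag{4}$$

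The energy $H=\frac12\dot e^\top M(q)\dot e+V(e)+\frac12e^\top K_Pe$ satisfies

$$\dot H\le-\dot e^\top F_g,\qquad H\asymp\|x\|^2\ \text{ near }x=0. \tag{5}$$

Without $F_g$, zero error would therefore be stable for all gains.

### B. Background: Solutions

We use Filippov's convexification. At $y=0$, the force $\Pi(y,a)$ may take any value in the ball $\{w:\|w\|^2\le a^\top w\}$, which is the convex hull of its limits. Then (4) is an upper semicontinuous inclusion with compact convex values.

Such inclusions have the following *closure property* [9, §7]. Suppose a bounded sequence of trajectories satisfies the inclusion on a compact interval, up to errors in arguments and values that tend uniformly to zero. Then a subsequence converges uniformly to a solution. This applies, as $\epsilon\to0$, to the locally Lipschitz regularization used in the simulations of [1],

$$\Pi_\epsilon(y,a)=\frac{(a^\top y)_+}{\epsilon+\|y\|^2}\,y. \tag{6}$$

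## IV. Stability Analysis

### A. Single Joint

Let $N=1$, with gains $k_P,k_D>0$.

**Assumption 3.**

- (a) $g'(0)>0$, and $qg(q)>0$ for all $q\ne0$ in the range of $q_d$.
- (b) $d'(0)>0$, and $vd(v)>0$ for $v\ne0$.
- (c) In each half-swing, $\dot q_d$ has exactly one zero $s_i$, and $\ddot q_d(s_i)\ne0$.

The reference *climbs* the potential on $[t_i,s_i]$ and *descends* on $[s_i,t_{i+1}]$. With $m(t)=M(q_d(t))$, the left side of (4) has the linearization

$$m\ddot z+\big(\tfrac12\dot m+d'(0)+k_D\big)\dot z+\big(g'(0)+k_P\big)z=0. \tag{7}$$

Let $z_s$ solve (7) with $z_s(s)=1$ and $\dot z_s(s)=0$. Let $Z(s)\in(s,\infty]$ be its first zero after $s$. Then $Z(s)-s\ge c$, and $\dot z_s<0$ after $s$, up to and including that zero.

**Assumption 4.** The force $g(q_d)+d(\dot q_d)$ has exactly one zero $\theta_i$ in each descent, and no iterate $Z^n(s_i)$ equals $\theta_i$ or $t_{i+1}$.

Let $n_i$ be the least $n\ge1$ with $Z^n(s_i)>\theta_i$, and put

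$$\rho_i=\begin{cases}2^{n_i},&Z^{n_i}(s_i)<t_{i+1},\\ 2^{n_i}/3,&Z^{n_i}(s_i)>t_{i+1}.\end{cases} \tag{8}$$

The product $\rho$ of the $\rho_i$ over one period is never 1.

**Theorem 1 (Order of the return map).** Let $N=1$ and let Assumptions 1–3 hold.

- (a) If $Z(s_i)<t_{i+1}$ for all $i$, then $x=0$ is doubly exponentially stable.
- (b) If $Z(s_i)>t_{i+1}$ for all $i$, then $x=0$ is unstable.
- (c) Under Assumption 4, $x=0$ is doubly exponentially stable if $\rho>1$ and unstable if $\rho<1$. Every solution that is sufficiently small at $t_i$ satisfies $|e(s_{i+1})|\asymp|e(s_i)|^{\rho_i}$.
- (d) In the unstable cases of (b) and (c), if $M,1/M,M'$ and $g$ are bounded on $\mathbb R$, then (4) has a nonzero $T$-periodic solution.

**Remark 1.** Part (c) decides cases in which the half-swings disagree. For example, the orders $2/3$ and $4/3$ give $\rho=8/9$ and instability, whereas $2/3$ and $2$ give stability.

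The proof uses three lemmas, proved in the Appendix. Reflecting $q$ if necessary, we orient each half-swing so that $q_d>0$ in its interior.

**Lemma 1.** If $x(t^\circ)$ is small, then $\|x(t)\|\lesssim\|x(t^\circ)\|^{1/4}$ for the rest of the half-swing. In particular, a solution that reaches zero stays there.

A solution is *poised* at $s_i$ with *amplitude* $r\ge0$ if

$$e(s_i)=-r,\qquad -Lr\le\dot e(s_i)\le Lr^2. \tag{9}$$

**Lemma 2.** For a suitable constant $L$, the following holds for every solution that is small on $[t_i,s_i]$. There is a time $t^\circ\in[t_i,\frac12(t_i+s_i)]$ with $q\ge0$, $e\le0$ and $\dot e\le0$. For any such time, the solution is poised at $s_i$ with amplitude $\asymp\|x(t^\circ)\|$.

**Lemma 3.** Let a solution be poised at $s_i$ with small amplitude $r>0$, and let $r^+$ be its amplitude at $s_{i+1}$.

- (a) If $Z(s_i)<t_{i+1}$, then $r^+\lesssim r^{4/3}$.
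- (b) If $Z(s_i)>t_{i+1}$, then $r^+\asymp r^{2/3}$.
- (c) Under Assumption 4, $r^+\asymp r^{\rho_i}$.

**Proof of Theorem 1.** By Lemmas 1 and 2, every small solution becomes poised within a bounded time, with small amplitude.

In the stable cases, Lemma 3 shows that one period maps an amplitude $r$ to at most $Cr^\beta$, with $\beta>1$. After $n$ periods the amplitude is at most $(Cr)^{\beta^n}$, and Lemma 1 controls the intermediate times. In the unstable cases, one period maps every small $r>0$ to at least $cr^\beta>2r$, with $\beta<1$. This proves (a)–(c).

For (d), we first check that solutions are unique in forward time. Where $e\ne0$, the vector field is locally Lipschitz except for a dissipative jump of $F_d$ at $\dot e=0$, so it is one-sided Lipschitz. The line $e=0$ is crossed transversally when $\dot e\ne0$, and Lemma 1 covers the origin.

Next let $W=H+\varepsilon M\dot e\tanh e$, with small $\varepsilon>0$. Friction contributes $-(\dot e+\varepsilon\tanh e)(d(\dot e)+F_d)$ to $\dot W$. This term is nonpositive for $|\dot e|>\varepsilon$ and bounded otherwise. The assumed bounds then give

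$$\dot W\le C-c(\dot e^2+|e|).$$

At time $s_0$ we have $W=\frac12M(\dot e+\varepsilon\tanh e)^2+\Psi(e)$ with $\Psi'=k_Pe+O(1)$, so a large sublevel set is a topological disc. The period map $P$ from $s_0$ is continuous by uniqueness and closure, and it maps this disc into its interior. Its fixed point index [10] on the disc is therefore 1.

Suppose that $x=P(x)-(\lambda,0)$ for some $\lambda\ge0$ and some small $x\ne0$. Since $P(x)$ is poised, so is $x$, with an amplitude at least that of $P(x)$. This contradicts the growth of small amplitudes. Increasing $\lambda$ removes all fixed points from a small ball, so the index at the origin is 0. Hence $P$ has another fixed point. ∎

**Corollary 1.** Under Assumptions 1–3, let $M\equiv m$ and $q_d=A\sin\omega t$. Put

$$\omega_n=\sqrt{\frac{k_P+g'(0)}m},\qquad \zeta=\frac{k_D+d'(0)}{2m\omega_n},\qquad \omega_c=\frac{\pi\omega_n\sqrt{1-\zeta^2}}{2(\pi-\arccos\zeta)},$$

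with $\omega_c=0$ for $\zeta\ge1$. Then $x=0$ is doubly exponentially stable for $0<\omega<\omega_c$ and unstable for $\omega>\omega_c$.

**Proof.** Each descent lasts $\pi/(2\omega)$. For $\zeta<1$ we have $Z(s)-s=(\pi-\arccos\zeta)/(\omega_n\sqrt{1-\zeta^2})$, and otherwise $Z(s)=\infty$. Apply Theorem 1(a) and (b). ∎

The stable regime depends on friction.

**Proposition 1.** Let $N=1$ and $d\equiv0$, and let Assumptions 1, 2 and 3(a) hold. Then $x=0$ is unstable for all gains for which no nontrivial solution of (7) vanishes at two consecutive $t_i$.

**Proof.** See Appendix D.

### B. Several Joints

For $N\ge2$ the direction of the error matters as well. Choose orthonormal coordinates in which $M_0:=M(0)=\operatorname{diag}(m_1,\dots,m_N)$, with the eigenvalues in any order. Let $u$ be the first basis vector.

**Assumption 5.** For every $i$:

- (a) $(-1)^iu^\top g(q_d)>0$ on $(t_i,t_{i+1})$, and $u^\top\nabla g(0)\dot q_d(t_i)\ne0$.
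- (b) $(-1)^iu^\top d(\dot q_d(t_i))>0$, unless $d\equiv0$.

**Theorem 2 (Instability under high damping).** Let Assumptions 1, 2 and 5 hold. Suppose that no ratio $m_1/m_j$ with $j\ge2$ is a pentagonal number $n(3n-1)/2=1,5,12,22,\dots$

Then for every $K_P\succ0$ there are $k^*,c^*>0$ such that $x=0$ is unstable whenever $K_D=kI$ with $k\ge k^*$. More precisely, for each $0<r_0<c^*k^{-3}$ there is a solution with $\dot e(t_0)=0$ and $\|e(t_0)\|\le2r_0$ whose amplitudes $r_i=|u^\top e(t_i)|$ start at $r_0$ and obey

$$r_{i+1}\asymp r_i^{2/3}/k$$

until, after finitely many steps, they reach $c^*k^{-3}$. The constants do not depend on $k$.

**Remark 2.** Let $q_d=Aw\sin\omega t$ with small $A>0$, and put $G=\nabla g(0)$ and $D=\nabla d(0)$. If $(Gw)^\top Dw>0$, expanding this product in the principal axes yields an axis $u$ with $u^\top Gw>0$ and $u^\top Dw>0$. Assumption 5 then holds. For $G\succ0$ and isotropic viscous friction, this covers every direction $w$.

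Near a crossing, gravity grows linearly in time. Rescaling time by $r^{1/3}$ and the error by $r$ leads to

$$M_0y''\in-\Pi(y,\sigma\alpha),\qquad y(0)=(1,\xi),\qquad y'(0)=0. \tag{10}$$

Here $\sigma$ is the rescaled time, $\alpha=\nabla g(0)\dot q_d(t_i)$ has $\alpha_1>0$ for even $i$, and $\xi=(\xi_2,\dots,\xi_N)$.

Put $\sigma_*=(6m_1/\alpha_1)^{1/3}$. For $\xi=0$ the solution is $Xu$, where $X=1-(\sigma/\sigma_*)^3$ up to $\sigma_*$, and $X$ continues along its tangent afterwards. Define $\lambda_j>1/3$ and $\chi_j$ by

$$\frac{m_1}{m_j}=\frac{\lambda_j(3\lambda_j-1)}2,\qquad \chi_j=\frac{\Gamma(2/3)}{\Gamma(\lambda_j+2/3)\,\Gamma(1-\lambda_j)}. \tag{11}$$

Thus $\chi_j=0$ exactly when $m_1/m_j$ is pentagonal.

**Lemma 4.** As $\xi\to0$, all solutions of (10) tend to $Xu$ in $C^1[0,2\sigma_*]$. Their final momentum $p=M_0y'(2\sigma_*)$ satisfies

$$\frac{p_j}{p_1}=\frac23\,\big[\chi_j\xi_j+o(\|\xi\|)\big]\ln\frac1{\|\xi\|},\qquad j\ge2. \tag{12}$$

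The axis $u$ therefore repels nearby directions. The next lemma transfers this to the full loop. Let $J=\operatorname{diag}(\operatorname{sgn}\chi_j)$.

**Lemma 5.** Under the hypotheses of Theorem 2, there are $\delta\in(0,1)$ and $k^*,c^*>0$ with the following property. If $k\ge k^*$ and

$$(-1)^ie(t_i)=r(1,\xi),\qquad 0<r\le c^*k^{-3},\qquad\|\xi\|\le\delta,\qquad\|\dot e(t_i)\|\le r, \tag{13}$$

then every solution has $(-1)^{i+1}e(t_{i+1})=r^+(1,\xi^+)$, where

$$2r<r^+\asymp r^{2/3}/k,\qquad\|\dot e(t_{i+1})\|<r^+,\qquad \xi^\top J\xi^+>\delta^2\ \text{ if }\|\xi\|=\delta. \tag{14}$$

Both lemmas are proved in the Appendix.

**Proof of Theorem 2.** Fix $k$ and $r_0$, and let $\bar r=c^*k^{-3}$. The states (13) with $r\ge r_0$ form a compact set. By the closure property, (14) also holds on this set for the regularization (6) with small $\epsilon$, after relaxing the constants in $\asymp$. The regularized transition maps are continuous.

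Choose $n$ with $2^nr_0>\bar r$, and take any $\xi^{(0)},\dots,\xi^{(n-1)}$ in the closed $\delta$-ball. Start with amplitude $r_0$ and velocity $v_0=0$. Apply the $i$-th transition map to $(r_i,v_i,\xi^{(i)})$, call the result $(r^+,v^+,\xi^{(i)+})$, and set

$$(r_{i+1},v_{i+1})=\min(1,\bar r/r^+)\,(r^+,v^+).$$

With $\xi^{(n)}=0$, this defines a continuous vector field $f_i=J(\xi^{(i)+}-\xi^{(i+1)})$ on the product of the balls. By (14), $f_i^\top\xi^{(i)}>0$ whenever $\|\xi^{(i)}\|=\delta$. Brouwer's theorem, applied to the projection of $\xi-f(\xi)$ onto the product, therefore gives a zero of $f$.

At this zero, the pieces join into one solution up to the first step with $r^+>\bar r$. That step occurs among the first $n$, since $r^+>2r$. Letting $\epsilon\to0$ along a subsequence gives the required solution of (4). ∎

### C. Design Interpretations

An error that remains at a crossing is pulled towards zero by a force growing linearly in time. It covers a distance $r$ in time $r^{1/3}$ and overshoots with speed $r^{2/3}\gg r$. The friction projector is inactive in precisely this direction. For one joint, an error that reaches zero *during* a descent is instead braked, and its amplitude is squared. High damping prevents that early arrival.

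These solutions leave the region $\mathcal E$ on which the proof of [1, Theorem 1] concludes. The inequality defining $\mathcal E$ contains the power $\dot e^\top F_g$. During the fall just described, this term is negative and of order $r$, while all other terms are $O(r^{4/3})$. That guarantee therefore does not extend in general to a neighborhood of zero error.

The simulations in [1] use inexact models and (6) with a fixed $\epsilon$, so our theorems do not contradict them. For fixed $\epsilon$, the projector terms are quadratic in the error and do not enter the linearization. However, in the setting of Theorem 2, its proof shows that some error of any prescribed small amplitude grows to $c^*k^{-3}$ once $\epsilon$ is small enough.

## V. Analytical Illustrations

### A. Pendulum

Let $M=1$, $g=10\sin q$, $d=(1+|\dot q|)\dot q$, $q_d=\frac\pi2\sin\omega t$ and $k_P=10$.

For $k_D=3$, Corollary 1 gives doubly exponential stability for $\omega<\omega_c\approx3.09$. For $k_D=10$ we have $\zeta\approx1.23$. Zero error is then unstable at every frequency, and Theorem 1(d) provides a nonzero periodic error.

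### B. Two-link Manipulator

Consider the hanging arm of [1], with unit masses and lengths, the friction above at each joint, and $q_d=\frac\pi2\sin(\omega t)(1,1)^\top$. Taking the links to be thin uniform rods gives

$$M(0)=\begin{pmatrix}8/3&5/6\\5/6&1/3\end{pmatrix},\qquad g(\varphi,\varphi)=\begin{pmatrix}15\sin\varphi+5\sin2\varphi\\5\sin2\varphi\end{pmatrix}.$$

The eigenvector $u$ of the larger eigenvalue has positive entries, so Assumption 5 holds. The eigenvalue ratio $\mu$ solves $\mu+\mu^{-1}+2=324/7$. Hence $\mu\approx44.3$ lies between the consecutive pentagonal numbers 35 and 51.

For every $\omega>0$ and $K_P\succ0$, all sufficiently large scalar derivative gains thus make zero error unstable. We have not estimated the threshold $k^*$.

## VI. Conclusion

With an exact model and unregularized projectors, retaining the helpful natural forces can give either doubly exponential convergence or instability. For a single swinging joint under Assumptions 1–4, the order (8) decides between them. For several joints, large scalar damping destabilizes under the conditions of Theorem 2. The critical frequency itself, the pentagonal ratios, and conditions for stability with several joints remain open.

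## Appendix: Supplementary Proofs

In Parts A–D, $N=1$ and $o(1)$ refers to solutions whose size tends to zero. Along such solutions, (4) reads

$$M(q)\ddot e+\tilde c\,\dot e+\tilde k\,e=-F_g-F_d, \tag{15}$$

with coefficients tending uniformly to those of (7). Where $e\dot e>0$, the spring and both projector forces oppose the motion, so $\frac d{dt}|\dot e|\le C|\dot e|$. Grönwall's inequality gives the following rule.

**(R)** While $e\ne0$, a motion away from $e=0$ cannot start from rest.

### A. Proof of Lemma 1

Let $a=g(q_d)\ge0$ and $E=H+ae_+$, so that $\|x\|^2\lesssim E\lesssim\|x\|$. For $e\ne0$ we have $F_g=a\mathbf 1_{e>0}+O(e)$, so (5) gives

$$\dot E\le CE+\dot a\,e_+.$$

The last term is at most $C\sqrt E$, and also at most $(\dot a/a)_+E$.

Suppose $E(t^\circ)\le\varepsilon^2$. The first bound gives $E\lesssim\varepsilon^2$ until $t^\circ+\varepsilon$. The zeros of $a$ are simple, so $\exp\int_{t^\circ+\varepsilon}^{t_{i+1}}(\dot a/a)_+\,dt\lesssim1/\varepsilon$. The second bound then gives $E\lesssim\varepsilon$ on the rest of the half-swing. ∎

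### B. Proof of Lemma 2

In the second quarter of the climb, $g(q)\ge c$ and $d(\dot q)\ge c$. Hence $\ddot e\le-c$ wherever $e>0$ or $\dot e>0$. This cannot persist throughout that quarter for a small solution, so $t^\circ$ exists.

Assume $x(t^\circ)\ne0$. We have $q>0$ on $(t^\circ,s_i]$, since $\dot q>0$ away from $s_i$ and $q_d\ge c$ near $s_i$. Let $t_a$ be the first time in $[t^\circ,s_i]$ with $\dot e=0$, or $s_i$ if there is none.

Before $t_a$ we have $F_g=0$, so $\|x\|\lesssim\|x(t^\circ)\|$ by (5). Away from $s_i$ we also have $F_d=0$, so $|\ddot e|\lesssim\|x(t^\circ)\|$. If $|\dot e(t^\circ)|\ge|e(t^\circ)|$, the speed therefore stays above half its initial value for a fixed time. Since $|e|$ increases up to $t_a$, in all cases $R:=|e(t_a)|\asymp\|x(t^\circ)\|$. If $t_a=s_i$, this proves (9).

Otherwise (R) gives $\dot e\ge0$ after $t_a$, as long as $e<0$. Where $\dot e>0$ we have $F_d=d(\dot q)\ge c(s_i-t)$, so

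$$M\ddot e\le C\dot e+CR-c(s_i-t).$$

Thus $\dot e=0$ until $s_i-O(R)$, and $\dot e=O(R^2)$ from then until $s_i$. This gives (9) with $r=R(1+o(1))$. ∎

### C. Proof of Lemma 3

Let $t^\#=t_{i+1}+o(1)$ be the time at which $q$ crosses zero. The motion consists of four kinds of phases.

*Release.* After $s_i$, while $e<0<q$, inequality (5) gives $\|x\|\lesssim r$. Where $\dot e<0$ we have $F_d=d(\dot q)\le-c(t-s_i)$, so $\dot e$ becomes nonnegative within time $O(\sqrt r)$. It stays so by (R). Where $\dot e>0$ we have $\ddot e\le Cr$. At time $s_i+C\sqrt r$, therefore, $e=-r(1+o(1))$ and $0\le\dot e=o(r)$. From then on $\dot q<0$.

*Glide.* Suppose $e=-R$ and $0\le\dot e=o(R)$ at a time $s+o(1)$, where $s\in[s_i,t_{i+1})$, and suppose $\dot q<0$ from then on. While $e<0<q$, we have $F_g=0$, $F_d\le0$ and $\dot e\ge0$. The set $\{\dot e=0\}$ is null, because (15) gives $\ddot e>0$ on it. Hence $F_d=0$, and

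$$e=-R\,(z_s+o(1))\quad\text{in }C^1,$$

until $e=0$ or $t=t^\#$.

*Impact.* If $Z(s)<t_{i+1}$, the glide reaches $e=0$ at time $Z(s)+o(1)$ with speed $\asymp R$. Let $a=g(q_d)>0$ and $b=-d(\dot q_d)>0$, both evaluated at $Z(s)$. Then $M\ddot e=-a+o(1)$, so the error comes to rest at $e\asymp R^2$ after time $O(R)$. Under Assumption 4 there are two continuations.

- If $Z(s)<\theta_i$, then $a>b$. The error returns with $M\ddot e=b-a+o(1)$, crosses zero with speed $\asymp R$, and is braked with $M\ddot e=b+o(1)$. After time $O(R)$, a new glide starts from rest with amplitude $\asymp R^2$.
- If $Z(s)>\theta_i$, then $g(q)+d(\dot q)\le-c$ until $t^\#$. Thus $\ddot e>0$ wherever $\dot e<0$, and (R) excludes $\dot e>0$. The error stays at rest until $t^\#$. Lemma 2, applied in the next half-swing, gives $r^+\asymp R^2$.

*Fall.* Suppose $e(t^\#)=-R<0$ and $\dot e(t^\#)=w\ge0$, and put $\sigma=t-t^\#$. Until $e=0$, we have $-F_g=-g(q)\asymp\sigma$, and $F_d=0$ as in the glide. Integrating (15) gives

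$$w+\sigma^2\lesssim\dot e\lesssim w+R\sigma+\sigma^2.$$

The error reaches zero at $\sigma\lesssim R^{1/3}$, with speed $\lesssim w+R^{2/3}$. If $w\lesssim R$, then $\sigma\asymp R^{1/3}$ and the speed is $\asymp R^{2/3}$. By Lemma 2, $r^+$ is comparable to this speed.

A glide with $Z(s)>t_{i+1}$ ends at $t^\#$ with $-e\asymp\dot e\asymp R$, and a fall follows. This proves (b). Under Assumption 4, the amplitude is squared by $n_i-1$ rebounds. It is then either squared by a final impact or raised to the power $2/3$ by a fall. This proves (c).

For (a), start from the rest position $e\asymp r^2$ of the first impact. Until $t^\#$ we have $d(\dot q)\le-c$. By (R) and Lemma 1, only two kinds of motion can start from rest.

- A motion with $\dot e<0$ starts at some $e=R>0$. If it crosses zero, it does so with speed $O(\sqrt R)$ and is then braked with $\ddot e\ge c$. It ends at $|e|\lesssim R$.
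- A motion with $\dot e>0$ starts at some $e=-R<0$. Along it $\|x\|\lesssim R$ by (5), so it needs time at least $c$ to reach zero.

Consequently $e$ changes sign a bounded number of times, and $|e|\le Cr^2$ and $\dot e\le Cr^2$ until $t^\#$. On a fixed interval before $t^\#$, we have $g(q)+d(\dot q)\le-c$ and hence $\ddot e\ge c$ wherever $\dot e<0$. So $\dot e(t^\#)\ge0$. If $e(t^\#)\ge0$, Lemma 2 gives $r^+\lesssim r^2$. Otherwise a fall gives $r^+\lesssim r^{4/3}$. ∎

### D. Proof of Proposition 1

Start at a time $t_i+o(1)$, not before $t_i$, with $e=0$ and small $\dot e=-w<0$. Let $z$ solve (7) with $z(t_i)=0$ and $\dot z(t_i)=1$.

While $e<0<q$, the right side of (15) vanishes. Each visit to $e>0$ has $M\ddot e=-g(q_d)+o(1)$, lasts $O(w)$, and reverses the velocity up to a factor $1+o(1)$. Hence $e=-w(|z|+o(1))$ until $q=0$.

Since $z(t_{i+1})\ne0$, at that time $-e\asymp w$ and $|\dot e|\lesssim w$. In the ensuing fall, $c\sigma^2-Cw\le\dot e\le C(\sigma^2+w)$. The next half-swing thus starts in the same configuration with speed $\asymp w^{2/3}$. Iteration proves instability. ∎

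### E. Proof of Lemma 4

Rescale time so that $\alpha_1=m_1$ and $\sigma_*^3=6$. With $\mu_j=m_1/m_j$, (10) becomes

$$y_j''=-\mu_j\phi\,y_j,\qquad \phi=\frac{\sigma(\alpha^\top y)_+}{\alpha_1\|y\|^2}.$$

Let $Y_j$ solve $Y_j''=-\mu_j\sigma Y_j/X$ on $[0,\sigma_*)$, with $Y_j(0)=1$ and $Y_j'(0)=0$. In the variable $s=\sigma^3/6$, this is the hypergeometric equation

$$s(1-s)Y_{ss}+\tfrac23(1-s)Y_s+\tfrac23\mu_jY=0.$$

So $Y_j={}_2F_1(-\lambda_j,\lambda_j-\frac13;\frac23;s)$. Gauss's formula [11, (15.4.20)] states that for $c>a+b$,

$${}_2F_1(a,b;c;1)=\frac{\Gamma(c)\Gamma(c-a-b)}{\Gamma(c-a)\Gamma(c-b)}.$$

Therefore $Y_j$ is continuous on $[0,\sigma_*]$ with $Y_j(\sigma_*)=\chi_j$. Its equation then gives $Y_j'(\sigma_*-\eta)=O(\ln(1/\eta))$.

Put $\varepsilon=\|\xi\|$, $\ell=\ln(1/\varepsilon)$, $y_\perp=(y_2,\dots,y_N)$ and $B=1+\max_{j,\sigma}|Y_j|$. Let $\sigma^\circ$ be the first time at which $y_1=\varepsilon\sqrt\ell$ or $\|y_\perp\|=B\varepsilon$. Up to $\sigma^\circ$,

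$$\phi=(1+o(1))\,\sigma/y_1,\qquad y_1'=-(1+o(1))\,\sigma^2/2.$$

In particular, $\sigma^\circ\le\sigma_*+o(1)$.

Fix a small $\eta>0$. On $[0,\sigma_*-\eta]$ we have $y_j=Y_j\xi_j+o(\varepsilon)$ in $C^1$ for $j\ge2$. For $\sigma_*-\eta\le\tilde\sigma\le\sigma\le\sigma^\circ$, we have $y_1(\tilde\sigma)\ge c(\sigma-\tilde\sigma)$, so $(\sigma-\tilde\sigma)\phi(\tilde\sigma)\le C$. Taylor's formula with integral remainder gives, for small $\varepsilon$,

$$y_j=\chi_j\xi_j+O\big(\varepsilon\eta\ln(1/\eta)\big)\quad\text{on }[\sigma_*-\eta,\sigma^\circ].$$

For small $\eta$ this excludes $\|y_\perp\|=B\varepsilon$, so $y_1(\sigma^\circ)=\varepsilon\sqrt\ell$. Using $y_1$ as the integration variable, the integral of $\phi$ over this last interval is $(2/\sigma_*+O(\eta))\ell$. Since $\eta$ is arbitrary,

$$y_j'(\sigma^\circ)=-\frac{2\mu_j}{\sigma_*}\,\ell\,\big[\chi_j\xi_j+o(\varepsilon)\big],\qquad y_1'(\sigma^\circ)=-\frac{\sigma_*^2}2+o(1).$$

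At $\sigma^\circ$ we have $\alpha^\top y=O(\varepsilon\sqrt\ell)$ and $\alpha^\top y'\le-c$. The acceleration is bounded, so $y$ enters $\{\alpha^\top y<0\}$ within time $O(\varepsilon\sqrt\ell)$, during which its velocity changes by $o(\varepsilon\ell)$. It then moves in a straight line. This proves the $C^1$ convergence, and (12) follows from $4/\sigma_*^3=2/3$. ∎

### F. Proof of Lemma 5

By periodicity and reflection, it suffices to treat one even $i$, with $t_i=0$. We fix a small $\delta$ and verify (14) along a subsequence of an arbitrary sequence of solutions with $k\to\infty$ and $k^3r\to0$. The symbol $o(1)$ refers to this limit.

Consider the open convex cone

$$\mathcal K=\{U<0\},\qquad U(w)=m_1w_1+\Lambda\sum_{j\ge2}m_j|w_j|,$$

which contains $-u$. Assumption 5 gives $u^\top g(q_d)\ge c\|g(q_d)\|$ on the half-swing. It also gives $u^\top d(\dot q)\ge c\|d(\dot q)\|$ for small $t$ and $\dot e$. For a large fixed $\Lambda$, we therefore have:

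- **(K1)** If $w\in\mathcal K$, then $w^\top g(q_d)\le0$ on $[0,t_{i+1}]$.
- **(K2)** For small $t$ and $\dot e$, the inequality $w^\top d(\dot q)>0$ implies $w\notin\mathcal K$ and $w_1+\Lambda\sum_{j\ge2}|w_j|\ge\|w\|$.

Write $v=\dot e$ and $\nu=(v^\top M(q)v)^{1/2}$. Since $v^\top F_d=\|v\|\|F_d\|$, equation (4) gives

$$\dot\nu\le-ck\nu-c\|F_d\|+C(\|e\|+\|F_g\|). \tag{16}$$

This also holds almost everywhere on $\{v=0\}$, where $\dot v=0$ and the forces balance.

*Step 1: friction switches off.* Let $t_a=2\sigma_*r^{1/3}$. From (16) and $\|F_g\|\lesssim t+\|e\|$, we obtain on $[0,t_a]$

$$\|v\|\lesssim r+t^2,\qquad\|e-e(0)\|\lesssim rt+t^3.$$

Write (4) as $M(q)\dot v=f-F_d$. Since $kr^{1/3}\to0$, on $[r^{2/3},t_a]$ we have

$$f=-F_g+o(t),\qquad g(q)=t\alpha+o(t). \tag{17}$$

Fix a small $\eta>0$. On $[r^{2/3},\eta r^{1/3}]$, it follows that $f=-t[\alpha_1u+O(\delta+\eta)]\in\mathcal K$. The set $\{v=0\}$ is null there. Otherwise $f=F_d$ at some such time, which gives $f^\top d(\dot q)\ge\|f\|^2>0$, contrary to (K2).

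Put $b=(1,\Lambda\operatorname{sgn}v_2,\dots,\Lambda\operatorname{sgn}v_N)$. Where $v\ne0$, (K2) gives $b^\top F_d\ge\|F_d\|$. Hence

$$\tfrac d{dt}U(v)=b^\top(I+o(1))(f-F_d)\le-\alpha_1t/2.$$

At $t=r^{2/3}$ we have $U(v)\le Cr$. Thus $v\in\mathcal K$ and $F_d=0$ on $[r^{2/5},\eta r^{1/3}]$.

*Step 2: the fall.* As long as $v$ stays in $\mathcal K$, friction stays off. By (17) and the closure property, a subsequence of $e(r^{1/3}\sigma)/r$ converges in $C^1$ to a solution of (10), with $\xi$ replaced by its limit.

For small $\delta$, Lemma 4 places the velocity of that solution in a compact subset of $\mathcal K$ for $\sigma\in[\eta,2\sigma_*]$. So $v$ does stay in $\mathcal K$ until $t_a$. With $R=r^{2/3}$,

$$e(t_a)\in\mathcal K,\qquad\|e(t_a)\|\lesssim r=o(R/k),\qquad M_0v(t_a)=R\,(p+o(1)).$$

*Step 3: the overshoot.* After $t_a$, as long as $e\in\mathcal K$, (K1) gives $\|F_g\|\le\|g(q)-g(q_d)\|\lesssim\|e\|$. Integrating (16) gives $\int\|v\|\,dt\lesssim(R+\sup\|e\|)/k$, and hence

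$$\|e\|\lesssim R/k,\qquad\|v\|\lesssim R\big[\exp(-ck(t-t_a))+k^{-2}\big]. \tag{18}$$

Multiplying (16) by $t$ before integrating gives $\int t\,(k\|v\|+\|F_d\|)\,dt=o(R)$, so $\int t\|\dot v\|\,dt=o(R)$. Since $\|M(q)-M_0\|\lesssim t$, equation (4) becomes

$$m_j\dot v_j+kv_j+F_{d,j}=h_j,\qquad\int|h_j|\,dt=o(R).$$

On $[t_a,t_a+1/k]$, as long as $v\in\mathcal K$, we have $e\in\mathcal K$, $F_d=0$ and

$$m_jv_j=R\big[p_j\exp(-k(t-t_a)/m_j)+o(1)\big].$$

For small $\delta$ this keeps $v$ in $\mathcal K$, so the formula holds on the whole interval.

Afterwards we use $v_jF_{d,j}\ge0$, which gives

$$m_j\tfrac d{dt}(\pm v_j)_++k(\pm v_j)_+\le|h_j|.$$

Up to $o(R)$, the further change of $ke_j$ thus lies between $0$ and $Rp_j\exp(-1/m_j)$. For $t\ge t_a+1/k$ we conclude that

$$ke_j(t)=R\big[\vartheta_j(t)p_j+o(1)\big],\qquad\vartheta_0\le\vartheta_j(t)\le1, \tag{19}$$

where $\vartheta_0=\min_j(1-\exp(-1/m_j))$. For small $\delta$, (19) keeps $e$ in $\mathcal K$, so it holds until $t_{i+1}$.

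Since $-p_1\asymp1$, we obtain $r^+\asymp R/k$ and $r^+/r\to\infty$. By (18), $\|v(t_{i+1})\|=o(r^+)$. Finally, $\xi_j^+=\vartheta_jp_j/(\vartheta_1p_1)+o(1)$. If $\|\xi\|=\delta$ and $\delta$ is small, (12) gives

$$\xi^\top J\xi^+\ge\tfrac13\,\vartheta_0\min_j|\chi_j|\;\delta^2\ln(1/\delta)-o(1)>\delta^2.\qquad∎$$
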